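# Uniform Spectral Bounds and Sharp Mode Counts for Boundary Observers of Counter-Flow Heat Exchangers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study observers with static output injection for the constant-coefficient counter-flow heat exchanger, with the cold outlet temperature as the only measurement. Let $\tau$ be the sum of the two transit times, and let $\kappa$ be any square-integrable gain. We prove that the spectrum of the error operator lies in $\{\operatorname{Re}s\le-\lambda\}$ if and only if the error semigroup is bounded by $(2+t)^{Cn}e^{-\lambda(t-\tau)_+}$. Here $n=\lambda/\ln(1+\lambda/R)$, $R\ge1+|\kappa|$, and $C$ depends only on the plant. The delay $\tau$ is optimal, and so is the order of $n$ once $R$ exceeds a constant. We then consider gains spanned by the slowest modes of the plant. Let $q$ be the number of modes with decay rate at most $\lambda$. Suppose that the gain budget $R$ stays above the norm of the finite-time gain by a fixed margin, and that $R^2=o(q)$. Then, as $\lambda\to\infty$, the least number of modes achieving the rate $\lambda$ is asymptotic to $q\ln(q/R^2)/(\pi\beta)$, where $\beta=1.875\ldots$ is the first positive root of $1+\cos\beta\cosh\beta=0$. Within a factor $1+\varepsilon$ of this number, real gains attain the optimal overshoot order $e^{\lambda\tau}/\lambda$.

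## I. Introduction

The temperature profiles inside a heat exchanger usually have to be reconstructed from boundary sensors. An observer built for this purpose should converge quickly, with a moderate transient and a moderate gain. The location of its spectrum addresses the first requirement. This paper determines what it implies for the other two.

Belhadjoudja, Maghenem and Witrant [1] recently adapted the spectral stabilization method of [2] to observers for the counter-flow model. Their Theorem 1 states, for $H^1$ gains with nonempty error spectrum, that the error decays like $M_\lambda e^{-\lambda t}$ exactly when the spectrum lies in $\{\operatorname{Re}s\le-\lambda\}$. Their Theorem 2 achieves any rate with a complex gain spanned by the modes that are too slow. Neither result estimates $M_\lambda$ or the gain, and overshoot attenuation is listed in [1] as a research direction.

Several lines of work bear on these questions. Spectral criteria for hyperbolic systems [3] and integral difference equations [4] identify the decay rate of one fixed system. Quantitative Gearhart–Prüss theorems [5] give constants, but take a resolvent bound as input. Backstepping yields finite-time convergence for one particular gain [6], and the minimal time for $2\times2$ systems is determined in [7]. Estimates in terms of the rate are obtained for Fredholm backstepping in [8], and prefactors optimized over all state feedbacks are studied in [9]. Modal approximations of gains converge spectrally when the target dynamics are Riesz-spectral [10]. To our knowledge, these works give neither a sharp bound from the spectral abscissa and the gain norm alone, nor the number of modes that a given rate requires.

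We obtain both.

- Theorem 1 replaces the criterion of [1] by an estimate that is uniform in the gain, the rate and time. It covers all $L^2$ gains and is optimal in the sense of Proposition 1. It also corrects [1, Theorem 1], whose sufficiency part fails when a multiple eigenvalue lies on $\operatorname{Re}s=-\lambda$. Proposition 2 extends the estimate, with a longer delay, to systems with finitely many admissible outputs that possess a finite-time gain.
- Theorem 2 gives the asymptotic number of slowest modes needed under a norm constraint, in the range stated in the abstract. It implies that the gains of [1, Theorem 2] must grow at least like $e^{\lambda\tau/4}$. With logarithmically more modes, the gains can be real and bounded, with overshoot of optimal order.

Some of our tools are borrowed. The normal form follows Russell's canonical form [11] and its observer version (see [12], where a nonzero boundary reflection is assumed). Bessel kernels for constant coefficients appear in [13]. Sarason's theorem [14] was applied to delay systems in [15]. The example in Proposition 1 is in the spirit of multiplicity-induced dominancy [16].

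Section II sets up the problem, Section III states the results, and Section IV specializes them to the example of [1]. Section V concludes. The proofs are in the Appendix.

*Notations.* We write $x_\pm=\max(\pm x,0)$ and $\Pi_\mu=\{s\in\mathbb C:\operatorname{Re}s\ge-\mu\}$. Functions of time are extended by zero, and $\hat g(s)=\int_{\mathbb R}g(t)e^{-st}dt$. The $L^p$ norm in time is $\|\cdot\|_p$, and $|g|_\mu=\|e^{\mu t}g\|_2$. Hilbert space and operator norms are written $|\cdot|$. The positive constants $C,c$ may change from line to line and, unless stated otherwise, depend only on the plant.

## II. Problem Formulation

### A. System Description

The hot and cold temperatures $T=[T^h\ T^c]^\top$ satisfy, for $x\in(0,1)$,
$$
\partial_tT=U\partial_xT+MT,\qquad
U=\begin{bmatrix}-u_1&0\\0&u_2\end{bmatrix},\quad
M=\begin{bmatrix}-c_1&c_1\\c_2&-c_2\end{bmatrix},
$$
with constants $u_i,c_i>0$. The inlet values $T^h(0,t)$ and $T^c(1,t)$ are known, and $T^c(0,t)$ is measured. We set
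$$
\tau_i=1/u_i,\qquad \tau=\tau_1+\tau_2,\qquad a_i=c_i/u_i,\qquad b=a_1a_2\tau^{-2}e^{-a_1-a_2}.
$$

### B. Objective

The observer is a copy of the plant, corrected by $\kappa(x)$ times the output error. The estimation error $z$ evolves in $\mathcal H=L^2(0,1;\mathbb C^2)$ according to
$$
\dot z=\mathcal A_\kappa z,\qquad \mathcal A_\kappa=\mathcal A-\kappa\mathcal C,\qquad \mathcal Az=Uz'+Mz,\qquad \mathcal Cz=z^c(0),
$$
on the domain $D(\mathcal A)=\{z\in H^1:z^h(0)=z^c(1)=0\}$. We allow every $\kappa\in\mathcal H$. Given $\lambda>0$, the design goal is the following.

**Property 1.** There is $M_\lambda\ge1$ such that $|e^{t\mathcal A_\kappa}|\le M_\lambda e^{-\lambda t}$ for all $t\ge0$.

Restricting to real initial errors in $D(\mathcal A)$, as in [1], changes the least overshoot $M_\lambda$ by a factor of at most $\sqrt2$. We ask what the inclusion
$$
\sigma(\mathcal A_\kappa)\subset\{\operatorname{Re}s\le-\lambda\}\tag{1}
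$$
implies quantitatively, and how many modes a gain of given size needs in order to satisfy it.

## III. Main Results

### A. Quantitative Spectral Stability vs $L^2$ Stability

We first change coordinates. Let $\mathcal X$ be the space of $w\in L^2(0,\infty)$ that vanish on $(\tau,\infty)$ and belong to $H^1(\tau_2,\infty)$, with
$$
|w|_{\mathcal X}^2=\|w\|_2^2+\|w'\|_{L^2(\tau_2,\infty)}^2.
$$
The derivative appears because the sensor sees the hot fluid only through the coupling.

**Lemma 1.** There are an isomorphism $\mathcal W:\mathcal H\to\mathcal X$, which commutes with conjugation, and a real $h_0\in C^\infty[0,\tau]$ with $h_0(\tau)=0$ and $h_0'(\tau)=b$, for which the following holds. Given $\kappa\in\mathcal H$, put
$$
h=h_0+\mathcal W\kappa,\qquad F=1+\hat h .
$$

1) $\mathcal A_\kappa$ generates a strongly continuous semigroup, and its spectrum is the zero set of $F$.

2) A zero $s_0$ of order $m$ carries a single Jordan chain $v_1,\dots,v_m$, with $\widehat{\mathcal Wv_j}=F(s)/(s-s_0)^j$.

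3) Let $w_0=\mathcal Wz_0$, and let $y$ solve $y+h*y=w_0$. Then $w(t,\cdot)=\mathcal We^{t\mathcal A_\kappa}z_0$ is given by
$$
w(t,\theta)=w_0(t+\theta)-\int_0^th(\theta+r)\,y(t-r)\,dr,\qquad\theta>0.\tag{2}
$$

4) If $h$ is smooth on $[0,\tau]$, then $\kappa$ is smooth on $[0,1]$.

The gain $\kappa_*=-\mathcal W^{-1}h_0\ne0$ gives $h=0$, hence $e^{\tau\mathcal A_{\kappa_*}}=0$. By Hadamard's factorization theorem, a zero-free $F$ equals $1$. So $\kappa_*$ is the only gain with empty spectrum, and any finite-time design of this form, such as backstepping, produces it.

The next lemma converts bounds on $F$ into a bound on the error.

**Lemma 2.** Let $\mu\in\mathbb R$, and suppose that $K^{-1}\le|F|\le K$ on $\Pi_\mu$. Then
$$
|e^{t\mathcal A_\kappa}|\le CK^2\Big(\frac1{1+\mu_+}+\|h'\|_{L^2(\tau_2,\tau)}\Big)e^{|\mu|\tau-\mu t}\qquad\forall t\ge0 .
$$

The central step is to bound $K$ using only the absence of zeros. For $\lambda>0$ and $R\ge1$, define
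$$
n(\lambda,R)=\frac{\lambda}{\ln(1+\lambda/R)},\qquad\text{so that}\qquad R\le n(\lambda,R)\le\lambda+R .
$$
We state the result for matrix kernels, which Proposition 2 requires.

**Lemma 3.** Let $h\in L^2(0,\tau;\mathbb C^{\nu\times\nu})$ satisfy $\|h\|_2\le R$, and suppose that $F=\det(I+\hat h)$ has no zero with $\operatorname{Re}s>-\lambda$. Then
$$
|F(x_0-x+i\omega)|\le e^{\nu\tau x}|F(x_0+x+i\omega)|\qquad(x_0\ge-\lambda,\ x\ge0,\ \omega\in\mathbb R).\tag{3}
$$
Moreover, with $n=n(\lambda,R)$ and $C=C(\nu,\tau)$,
$$
\big|\ln|F(s)|\big|\le Cn\ln(2n/d)\qquad(0<d\le n,\ s\in\Pi_{\lambda-d}).\tag{4}
$$

This leads to our first main result.

**Theorem 1.** There is a constant $C$, depending only on $u_1,u_2,c_1,c_2$, such that the following holds for all $\kappa\in\mathcal H$, $\lambda>0$ and $R\ge1+|\kappa|$.

1) The inclusion (1) holds if and only if
$$
|e^{t\mathcal A_\kappa}|\le(2+t)^{C\,n(\lambda,R)}\,e^{-\lambda(t-\tau)_+}\qquad\forall t\ge0.\tag{5}
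$$

2) Property 1 holds if and only if (1) holds and every eigenvalue on $\operatorname{Re}s=-\lambda$ is algebraically simple.

Both the exponent and the delay in (5) are sharp.

**Proposition 1.** There are $R_0,c>0$, depending only on the plant, with the following properties.

1) For all $\lambda>0$ and $R\ge R_0$, some real smooth gain with $1+|\kappa|\le R$ satisfies (1) and has a Jordan block at $-\lambda$ of size $m\ge\max\{2,c\,n(\lambda,R)\}$. In particular,
$$
\liminf_{t\to\infty}t^{1-m}e^{\lambda t}|e^{t\mathcal A_\kappa}|>0.
$$

2) Every $\kappa\in\mathcal H$ satisfies $|e^{(\tau-\delta)\mathcal A_\kappa}|\ge c\delta$ for $0<\delta\le\min(\tau_1,\tau_2)$. Hence Property 1 with $\lambda\ge1$ forces $M_\lambda\ge ce^{\lambda\tau}/\lambda$.

The gains in item 1 satisfy the hypotheses of [1, Theorem 1] and the inclusion (1), but not Property 1. This does not affect designs that place the spectrum in the open half-plane. For such designs, a moderate gain automatically gives the best overshoot exponent.

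**Corollary 1.** Fix $\varepsilon>0$. Suppose that $|\kappa_\lambda|=o(\lambda)$ as $\lambda\to\infty$, and that $\sigma(\mathcal A_{\kappa_\lambda})\subset\{\operatorname{Re}s\le-(1+\varepsilon)\lambda\}$. Then the least overshoot in Property 1 is $e^{(\tau+o(1))\lambda}$.

*Proof.* Apply (5) at the rate $(1+\varepsilon)\lambda$, for which $n=o(\lambda)$. Once $Cn\le\varepsilon\lambda$, we have $(2+t)^{Cn}e^{-\varepsilon\lambda(t-\tau)_+}\le(2+\tau)^{Cn}$. This gives the upper bound, and Proposition 1 gives the lower bound. ∎

The upper estimate extends beyond the exchanger. In the next statement, $\mathcal B$ plays the role of the error operator of a finite-time observer, and $\kappa$ is the deviation from its gain.

**Proposition 2.** Let $\mathcal B$ generate a strongly continuous semigroup on a Hilbert space $\mathbb H$, with $e^{\tau\mathcal B}=0$. Let $\mathcal G:D(\mathcal B)\to\mathbb C^\nu$ be an admissible observation operator. There is $C=C(\mathcal B,\mathcal G,\tau)$ such that, for all $\kappa\in\mathcal L(\mathbb C^\nu,\mathbb H)$, $\lambda>0$ and $R\ge1+|\kappa|$, the inclusion $\sigma(\mathcal B-\kappa\mathcal G)\subset\{\operatorname{Re}s\le-\lambda\}$ implies
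$$
|e^{t(\mathcal B-\kappa\mathcal G)}|\le(2+t)^{C\,n(\lambda,R)}e^{-\lambda(t-(\nu+1)\tau)_+}\qquad\forall t\ge0 .
$$

### B. Modal Design of the Gain and Its Cost

Let $\mathcal V_\Lambda$ be the sum of the generalized eigenspaces of $\mathcal A$ for the eigenvalues in $\Pi_\Lambda$, and let $q(\Lambda)=\dim\mathcal V_\Lambda$. The design of [1] takes $\kappa\in\mathcal V_\lambda$. Put
$$
F_0=1+\hat h_0,\qquad\Omega(\Lambda)=\sqrt b\,e^{\tau\Lambda/2}.
$$

**Lemma 4.** The following properties hold.

1) $|F_0|\ge c$ on $\Pi_0$.

2) Apart from finitely many, the eigenvalues of $\mathcal A$ are simple and of the form
$$
s_k=i\omega_k-\tau^{-1}\ln(\omega_k^2/b)+o(1),\qquad\omega_k=(2k+1)\pi/\tau,\quad|k|\to\infty,
$$
with $F_0'(s_k)\to\tau$. In particular, $q(\Lambda)\sim\tau\,\Omega(\Lambda)/\pi$.

3) For large $\Lambda$, if $F$ vanishes at every eigenvalue of $\mathcal A$ outside $\Pi_\Lambda$, then $\kappa\in\mathcal V_\Lambda$.

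The least number of slowest modes that achieves the rate $\lambda$ within the budget $R$ is
$$
N(\lambda,R)=\inf\{q(\Lambda):\text{ some }\kappa\in\mathcal V_\Lambda\text{ with }|\kappa|\le R\text{ satisfies (1)}\}.
$$
Let $\beta=1.875\ldots$ be the first positive root of $1+\cos\beta\cosh\beta=0$.

**Theorem 2.** Let $R=R(\lambda)$ satisfy $\liminf R>|\kappa_*|$ and $R^2=o(q(\lambda))$ as $\lambda\to\infty$. Then
$$
N(\lambda,R)\sim\frac{q(\lambda)}{\pi\beta}\,\ln\frac{q(\lambda)}{R^2}.\tag{6}
$$
Moreover, for each $\varepsilon>0$ and all large $\lambda$, there is a real gain $\kappa\in\mathcal V_\Lambda$, with $q(\Lambda)$ at most $1+\varepsilon$ times the right-hand side of (6), such that
$$
|\kappa|\le R,\qquad|\kappa-\kappa_*|=o(R),\qquad|e^{t\mathcal A_\kappa}|\le\frac{C_\varepsilon}{\lambda}\,e^{-\lambda(t-\tau)}\quad\forall t\ge0 .\tag{7}
$$

By Proposition 1, no gain, modal or not, improves the overshoot in (7) by more than a constant factor. The finite-time gain $\kappa_*$ still converges faster. Theorem 2 measures the cost of confining the gain to finitely many slow modes.

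**Corollary 2.** For large $\lambda$, every $\kappa\in\mathcal V_\lambda$ satisfying (1) has $|\kappa|\ge ce^{\lambda\tau/4}$. This applies to the gains of [1], whatever finite-dimensional pole placement is used.

*Proof.* Otherwise $|\kappa|^2=o(q(\lambda))$ along a sequence. With $R=1+|\kappa_*|+|\kappa|$, we would have $N(\lambda,R)\le q(\lambda)$ along it, contradicting (6). ∎

**Remark 1.** The threshold $|\kappa_*|$ cannot be lowered. Take bounded gains satisfying (1) with $\lambda\to\infty$. By Hurwitz's theorem, any weak limit has a zero-free $F$, so it equals $\kappa_*$. Hence $\liminf|\kappa|\ge|\kappa_*|$.

## IV. Illustrative Example

The simulations in [1] use $u_1=u_2=c_1=c_2=1$. Then $\tau=2$ and $q(\lambda)\sim e^{\lambda-1}/\pi$. A gain that achieves the rate $\lambda$ with only these modes has norm at least $ce^{\lambda/2}$. For any fixed budget $R>|\kappa_*|$,
$$
N(\lambda,R)\sim\frac{\lambda e^{\lambda-1}}{\pi^2\beta},
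$$
and the least achievable overshoot has order $e^{2\lambda}/\lambda$. These are asymptotic consequences of the results above. No simulations were performed.

## V. Conclusion and Research Perspectives

For the constant-coefficient exchanger, the spectral abscissa and the gain norm bound the whole error transient, with an optimal delay and a polynomial exponent of optimal order. Keeping a modal gain bounded as the rate grows multiplies the required number of slowest modes by a logarithmic factor, whose constant is given by (6).

We have not determined the best constants in (5) and (7). It is also open whether modes other than the slowest ones can lower the count (6), and what replaces that formula for networks or time-varying flow rates.

## Appendix

### A. Useful results

Besides the Paley–Wiener and Phragmén–Lindelöf theorems and standard facts on Hardy spaces [17], we use the following.

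**(F1)** Let $p\ge0$ be harmonic in the half-plane $\xi>0$. Then $p/\xi$ is nonincreasing on horizontal lines, and $|\nabla p|\le2p/\xi$.

**(F2)** If a quotient of entire functions of exponential type is entire, it has exponential type [17].

**(F3)** (Sarason [14].) A bounded operator on $L^2(0,a)$ that commutes with the truncated right shifts is the compression of a Laplace multiplier $Y\in H^\infty(\operatorname{Re}\zeta>0)$ of the same norm.

We apply this to the operator $V_a^2f(t)=\int_0^t(t-r)f(r)\,dr$, which satisfies
$$
|V_a^2|=a^2/\beta^2.\tag{8}
$$
Indeed, $|V_a^2|^{-2}$ is the minimum of $\|g''\|_2^2/\|g\|_2^2$ on $(0,a)$ subject to $g(0)=g'(0)=0$. This is the first eigenvalue $(\beta/a)^4$ of the clamped-free beam.

**(F4)** ([18, Theorem 5.4.2].) If $\mathcal G$ is admissible for $\mathcal B$ and $\kappa$ is bounded, then $\mathcal B-\kappa\mathcal G$ generates a strongly continuous semigroup, which satisfies the variation-of-constants formula.

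### B. Proof of Lemma 1

*Construction.* The equation $sz-Uz'-Mz=f$ reads $z'=\mathsf Q(s)z-U^{-1}f$, where
$$
\mathsf Q(s)=(\tau_2s+a_2)I+\mathsf Q_0,\qquad
\mathsf Q_0=\begin{bmatrix}-\tilde s&a_1\\-a_2&0\end{bmatrix},\qquad\tilde s=\tau s+a_1+a_2 .
$$
Let $J(r,\rho)=\sum_{k\ge0}(-a_1a_2r\rho)^k/(k!)^2$. It satisfies $J_{r\rho}=-a_1a_2J$ and $J(r,0)=J(0,\rho)=1$. The second row of $e^{x\mathsf Q_0}$ is
$$
P_1(x)=-a_2\int_0^xJ(r,x-r)e^{-\tilde sr}dr,\qquad
P_2(x)=1+\int_0^xJ_r(r,x-r)e^{-\tilde sr}dr .
$$
Indeed, differentiation and one integration by parts give $P_1'=-\tilde sP_1-a_2P_2$ and $P_2'=a_1P_1$.

For $0<t<\tau$, define
$$
h_0(t)=\tau^{-1}e^{-(a_1+a_2)t/\tau}J_r(t/\tau,1-t/\tau),
$$
$$
\mathcal Wf(t)=e^{-a_2t/\tau_2}f^c(t/\tau_2)\mathbf 1_{t<\tau_2}+\int_0^{\min\{t/\tau_2,\,(\tau-t)/\tau_1\}}k(t,x)f(x)\,dx .
$$
Here, with $r=(t-\tau_2x)/\tau$,
$$
k(t,x)=\tau^{-1}e^{-a_2x-(a_1+a_2)r}\big[\tau_1a_2J\quad\tau_2J_r\big](r,1-x-r).
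$$
Then $F_0=P_2(1)$, $h_0(\tau)=0$ and $h_0'(\tau)=b$. If $z^h(0)=0$, variation of constants and the substitution $t=\tau_2x+\tau r$ give
$$
e^{-\tau_2s-a_2}z^c(1)=F_0(s)z^c(0)-\widehat{\mathcal Wf}(s).\tag{9}
$$

*Invertibility.* On the line $t=\tau-\tau_1x$, the first entry of $k$ is positive and the second is zero. Therefore
$$
f\mapsto\Big[\tfrac d{dx}\big(\mathcal Wf(\tau-\tau_1x)\big)\quad\mathcal Wf(\tau_2x)\Big]^\top
$$
is multiplication by a smooth invertible diagonal matrix, plus a Volterra operator with smooth kernel. It is invertible on $\mathcal H$, and its inverse preserves smoothness. Thus $\mathcal W$ is an isomorphism onto $\mathcal X$, and item 4 holds.

*Spectrum.* Replace $f$ by $f-\kappa\,\mathcal Cz$ in (9). The solutions of $(s-\mathcal A_\kappa)z=f$ then correspond bijectively to the numbers $\mathcal Cz$ solving
$$
F(s)\,\mathcal Cz=\widehat{\mathcal Wf}(s).\tag{10}
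$$
This identifies the spectrum and shows that the eigenspaces are one-dimensional.

Integration by parts gives $\operatorname{Re}\langle\mathcal Az,z\rangle\le C|z|^2-\frac{u_2}2|\mathcal Cz|^2$. Hence $\mathcal A_\kappa-C(1+|\kappa|^2)$ is dissipative. Since $F(s)\to1$ as $s\to+\infty$, the Lumer–Phillips theorem completes item 1.

For $z\in D(\mathcal A)$, (10) gives the identity
$$
\widehat{\mathcal W\mathcal A_\kappa z}=s\,\widehat{\mathcal Wz}-F\,\mathcal Cz.\tag{11}
$$
If $(\mathcal A_\kappa-s_0)z=f$, it follows that $(s-s_0)\widehat{\mathcal Wz}=F\,\mathcal Cz+\widehat{\mathcal Wf}$. By induction, the transform of a generalized eigenvector is a linear combination of the functions $F/(s-s_0)^j$, $j\ge1$. Since it is entire, only $j\le m$ can occur.

Conversely, let $v_1$ be the eigenvector with $\mathcal Cv_1=1$. For $j<m$, we have $\widehat{\mathcal Wv_j}(s_0)=0$. So (10) provides $v_{j+1}$ with $(\mathcal A_\kappa-s_0)v_{j+1}=v_j$ and $\mathcal Cv_{j+1}=0$. This proves item 2.

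*Solutions.* Let $z_0\in D(\mathcal A)$ and $y(t)=\mathcal Ce^{t\mathcal A_\kappa}z_0$. Transforming in $\theta$, (11) gives $\partial_t\hat w=s\hat w-Fy(t)$. Integrating and inverting the transform, we find
$$
w(t,\cdot-t)=w_0-y\mathbf 1_{[0,t]}-h*(y\mathbf 1_{[0,t]}).\tag{12}
$$
The left side vanishes on $(0,t)$, so $y+h*y=w_0$. On $(t,\infty)$, (12) is (2). The general case follows by density. ∎

### C. Proof of Lemma 2

Let $|w_0|_{\mathcal X}\le1$. Define a continuous function $w_1$ that equals $w_0$ on $(\tau_2,\infty)$, is linear on $[0,\tau_2]$, and vanishes at $0$. Put $w_2=w_0-w_1$. Then
$$
|w_1'|_\mu\le Ce^{\mu_+\tau},\qquad|w_2|_\mu\le Ce^{\mu_+\tau_2},\qquad|w_0|_\mu\le\frac{Ce^{\mu_+\tau}}{1+\mu_+}.
$$
For $\mu\ge1$, the last bound uses $|w_1|_\mu\le|w_1'|_\mu/\mu$, which follows from Plancherel's theorem.

Write $y=y_1+y_2$ with $\hat y_i=\hat w_i/F$. The multipliers $F$ and $1/F$ have norm at most $K$ for $|\cdot|_\mu$. Hence
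$$
|y|_\mu\le K|w_0|_\mu,\qquad|y_2|_\mu\le K|w_2|_\mu,\qquad y_1(0)=0,\qquad|y_1|_\mu+|y_1'|_\mu\le CKe^{\mu_+\tau}.
$$
Since $\|(e^{\mu t}y_1)'\|_2\le|y_1'|_\mu$ by Plancherel's theorem, we also get $|y_1(t)|\le CKe^{\mu_+\tau-\mu t}$.

We use the elementary inequality
$$
\|g\|_{L^2(t+a,t+\tau)}\le e^{-\mu t-\mu_+a+\mu_-\tau}|g|_\mu\qquad(0\le a\le\tau).\tag{13}
$$
With $a=0$, (12) and (13) give $\|w(t,\cdot)\|_2\le CK^2e^{|\mu|\tau-\mu t}/(1+\mu_+)$.

For $\theta\in(\tau_2,\tau)$, differentiate (2) and integrate the $y_1$ term by parts:
$$
\partial_\theta w=\big[w_1'-h*(y_1'\mathbf 1_{[0,t]})\big](t+\theta)+h(\theta)y_1(t)-\int_0^th'(\theta+r)y_2(t-r)\,dr .
$$
We estimate the three terms in $L^2(\tau_2,\tau)$.

By (13) with $a=\tau_2$, the first is at most $CK^2e^{-\mu_+\tau_2}e^{|\mu|\tau-\mu t}$. Here $e^{-\mu_+\tau_2}\le C/(1+\mu_+)$.

Since $h(\tau)=0$, the second is at most $CK\|h'\|_{L^2(\tau_2,\tau)}e^{\mu_+\tau-\mu t}$.

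In the third, only $r\le\tau_1$ contributes. By Minkowski's inequality, it is at most
$$
C\|h'\|_{L^2(\tau_2,\tau)}e^{\mu_+\tau_1-\mu t}|y_2|_\mu\le CK\|h'\|_{L^2(\tau_2,\tau)}e^{\mu_+\tau-\mu t}.
$$
Adding these estimates proves the lemma. ∎

### D. Proof of Lemma 3

The function $F-1$ is the transform of an integrable function supported in $[0,\nu\tau]$. In each half-plane $\Pi_\mu$, therefore, $F\to1$ at infinity and the derivatives of $F$ are bounded. Put $\psi=\ln|F|$ and $\xi=\operatorname{Re}s+\lambda$.

*Step 1: positivity.* For $x_0>-\lambda$, consider
$$
e^{-\nu\tau(s-x_0)}\,\overline{F(2x_0-\bar s)}\big/F(s).
$$
This function is bounded and analytic on $\operatorname{Re}s\ge x_0$, and it is unimodular on the boundary. Its modulus is thus at most $1$. This is (3), and the case $x_0=-\lambda$ follows by continuity. Differentiating (3) at $x=0$ shows that the harmonic function
$$
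p=\partial_\xi\psi+\nu\tau/2
$$
is nonnegative for $\xi>0$.

*Step 2: $|\psi|\le CR$ for $\operatorname{Re}s\ge R$.* Write $x=\operatorname{Re}s$. For $x\ge2R^2$, we have $|\hat h|\le R/\sqrt{2x}\le1/2$, so $|\psi|\le C$.

Let $H$ be the Poisson integral of $\nu|\hat h(i\omega)|$ in $x>0$. Then $\psi\le\nu|\hat h|\le H\le CR/\sqrt x$. Apply (F1) to $H-\psi$, comparing with the line $x=2R^2$. This gives $-\psi\le CR^2/x$ for $0<x\le2R^2$, and the claim follows.

*Step 3: $p\le C$ on $\xi=n$.* Put
$$
f=(F'/F)',\qquad S=1+\sup_{\xi=n}p<\infty,\qquad\xi_1=2(\lambda+R)\ge2n .
$$
By (F1), $|f|=|\nabla p|\le2S/n$ on $\xi=n$.

Discs of radius $\xi_1/2$ centered on the line $\xi=\xi_1$ lie in $\operatorname{Re}s\ge R$. Step 2 and interior estimates for harmonic functions give
$$
|\psi|\le CR,\qquad|\partial_\xi\psi|\le CR/\xi_1,\qquad|f|\le CR/\xi_1^2\qquad\text{on }\xi=\xi_1 .
$$
By the definition of $n$, and since $R\le n$,
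$$
R/\xi_1=\tfrac12e^{-\lambda/n}\le Ce^{-\xi_1/(2n)}.
$$
The maximum principle, applied to the bounded function $f(s)e^{(s+\lambda)/(2n)}$ on the strip $n\le\xi\le\xi_1$, yields $|f|\le CSn^{-1}e^{-\xi/(2n)}$. Integrating from $\xi_1$, we obtain
$$
|\partial_\xi\psi|\le C_*Se^{-\xi/(2n)}\qquad(n\le\xi\le\xi_1),\tag{14}
$$
with $C_*=C_*(\nu,\tau)$.

Fix $k\ge1$ such that $C_*ke^{-k/2}\le1/2$. If $kn\le\xi_1$, then (F1) and (14) give
$$
S\le1+k\sup_{\xi=kn}p\le1+k\nu\tau/2+S/2 .
$$
If $kn>\xi_1$, then (F1) gives $S\le1+k\sup_{\xi=\xi_1}p\le C$. In both cases $S\le C$.

*Step 4: conclusion.* Integrating (14) gives $|\psi|\le C(R+n)\le Cn$ on $\xi=n$. For $0<\xi\le n$, (F1) gives $0\le p\le Cn/\xi$. One more integration proves (4) on the line $\xi=d$. Since $\psi$ is bounded and harmonic on $\xi\ge d$, the estimate holds on that half-plane. ∎

### E. Proofs of Theorem 1 and Proposition 2

*Theorem 1, item 1.* We have $|h|_{\mathcal X}\le C_1R$ for some $C_1\ge1$. By concavity of the logarithm, $n:=n(\lambda,C_1R)\le C_1n(\lambda,R)$.

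Assume (1). Given $t\ge0$, take $d=n/(1+t)$ and $\mu=\lambda-d$. By Lemma 3, Lemma 2 applies with $K=(2+2t)^{Cn}$. Moreover,
$$
|\mu|\tau-\mu t\le-\lambda(t-\tau)+(\tau+1)n,\qquad1+\|h'\|_{L^2(\tau_2,\tau)}\le1+n .
$$
Hence
$$
|e^{t\mathcal A_\kappa}|\le(2+t)^{Cn(\lambda,R)}e^{-\lambda(t-\tau)}.
$$
This is (5) for $t\ge\tau$. For $t<\tau$, apply the same bound with $\lambda'\in(0,\lambda]$ and let $\lambda'\to0$. Since $n(\lambda',R)\to R\le n(\lambda,R)$, (5) follows.

Conversely, (5) excludes eigenvalues with real part above $-\lambda$, and the spectrum consists of eigenvalues.

*Theorem 1, item 2.* The conditions are necessary by Lemma 1, because a Jordan chain of length two on the line produces growth like $te^{-\lambda t}$.

Suppose they hold. Since $F\to1$ at infinity in $\Pi_\lambda$, it has finitely many zeros $\sigma_j$ there. They are simple and lie on the boundary. Subtracting the principal parts from $\hat y=\hat w_0/F$ leaves a function in the Hardy space $H^2$ of $\Pi_\lambda$. Thus
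$$
y=\sum_j\rho_je^{\sigma_jt}+\tilde y,\qquad|\tilde y|_\lambda<\infty .
$$
Left shifts are contractions on $\mathcal X$. For $t\ge\tau$, (2) therefore gives
$$
|w(t,\cdot)|_{\mathcal X}\le|h|_{\mathcal X}\int_{t-\tau}^t|y|=O(e^{-\lambda t}).
$$
The uniform boundedness principle yields Property 1. ∎

*Proposition 2.* By admissibility, $\Psi z=\mathcal Ge^{t\mathcal B}z$ extends to a bounded map $\mathbb H\to L^2(0,\tau;\mathbb C^\nu)$. Put $h=\Psi\kappa$. The resolvent of $\mathcal B$ is entire, and $\hat h(s)=\mathcal G(s-\mathcal B)^{-1}\kappa$.

If $(I+\hat h(s))v=0$ with $v\ne0$, then $(s-\mathcal B)^{-1}\kappa v$ is an eigenvector of $\mathcal B-\kappa\mathcal G$ for the eigenvalue $s$. So Lemma 3 applies. Choose $\mu$ and $K$ as above. Cramer's rule gives
$$
|(I+\hat h)^{-1}|\le CK(Re^{\mu_+\tau})^{\nu-1}\quad\text{on }\Pi_\mu .
$$
For $z_0\in D(\mathcal B)$, the output $y=\mathcal Gz$ satisfies $(I+\hat h)\hat y=\widehat{\Psi z_0}$. Hence $|y|_\mu\le CKR^{\nu-1}e^{\nu\mu_+\tau}|z_0|$. By (F4),
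$$
|z(t)|\le|e^{t\mathcal B}z_0|+CR\int_{(t-\tau)_+}^t|y|\le CKR^\nu e^{(\nu+1)\mu_+\tau-\mu t}|z_0| .
$$
We conclude as in item 1, with $(\nu+1)\tau$ in place of $\tau$. ∎

### F. Proof of Proposition 1

*Item 1.* We need a probability density $k$, smooth on $[0,\infty)$ and supported in $[0,\tau_2]$, such that $|\hat k(i\omega)|^2\le2\operatorname{Re}\hat k(i\omega)$.

Cut off $e^{-t}$ smoothly on $[t_0,t_0+1]$ and normalize it. The resulting transform is
$$
\frac{A}{1+i\omega}+\frac{o(1)}{1+\omega^2}\qquad(t_0\to\infty),
$$
uniformly in $\omega$, where $A\to1$ is a real constant. The inequality therefore holds for large $t_0$, and a time rescaling gives the required support. Put $\bar t=\int tk(t)\,dt>0$.

Let $n=n(\lambda,R)$ and $m=\lfloor\epsilon n\rfloor$, where $\epsilon\le\bar t/2$ is fixed below. Define
$$
F(s)=\big(1-\eta\,\hat k(s/m)\big)^m,\qquad\eta=1/\hat k(-\lambda/m).
$$
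Then $F=1+\hat h$, where $h$ is real, smooth on $[0,\infty)$ and supported in $[0,\tau_2]$. By Lemma 1, it corresponds to a real smooth gain.

Since $k\ge0$, we have $|\eta\hat k(s/m)|<1$ for $\operatorname{Re}s>-\lambda$. So (1) holds, and $-\lambda$ is a zero of order $m$.

By Jensen's inequality, $\eta\le e^{-\bar t\lambda/m}\le e^{-2\lambda/n}$. On the imaginary axis, $|1-\eta\hat k|\le1$, and hence
$$
|F(i\omega)-1|\le\min\{2,Cm^2\eta/|\omega|\}.
$$
Plancherel's theorem gives
$$
|\kappa-\kappa_*|\le C\|h\|_2\le Cm\sqrt\eta\le C\epsilon\,n\,\frac R{\lambda+R}\le C\epsilon R .
$$
Fix $\epsilon$ so that $C\epsilon\le1/2$, and take $R_0=\max\{2/\epsilon,\,2+2|\kappa_*|\}$. Then $1+|\kappa|\le R$ and $m\ge\max\{2,\epsilon n/2\}$.

*Item 2.* Let $w_0(\theta)=\sin(\pi(\tau-\theta)/\delta)$ on $[\tau-\delta,\tau]$, and $w_0=0$ elsewhere. Then $|w_0|_{\mathcal X}\le C\delta^{-1/2}$, and $y=0$ on $(0,\tau-\delta)$ for every gain. By (2), $\|w(\tau-\delta,\cdot)\|_2=\sqrt{\delta/2}$, which proves the first claim. The choice $\delta=\min(\tau_1,\tau_2)/\lambda$ gives the second. ∎

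### G. Proof of Lemma 4

*Item 1.* Let $v$ be an eigenvector for the eigenvalue $s$, so that $v^c(0)\ne0$. Integration by parts gives
$$
\operatorname{Re}s\int_0^1\big(c_2|v^h|^2+c_1|v^c|^2\big)
=-c_1c_2\int_0^1|v^h-v^c|^2-\frac{c_2u_1}2|v^h(1)|^2-\frac{c_1u_2}2|v^c(0)|^2<0 .
$$
Thus $F_0$ has no zero in $\Pi_0$, and it tends to $1$ at infinity there.

*Item 2.* Three integrations by parts show that, uniformly for $0\le\delta\le\tau/2$, $\operatorname{Re}s\le0$ and $|s|\ge1$,
$$
\int_\delta^\tau h_0(t)e^{-st}dt=-\frac{be^{-\tau s}}{s^2}\big(1+O(|s|^{-1})\big)+O\Big(\frac{|e^{-\delta s}|}{|s|}\Big).\tag{15}
$$
Put $\sigma_k=i\omega_k-\tau^{-1}\ln(\omega_k^2/b)$. By (15) with $\delta=0$, we have $F_0(\sigma_k+\zeta)\to1-e^{-\tau\zeta}$ locally uniformly in $\zeta$.

Also by (15), large zeros satisfy $b|s|^{-2}e^{-\tau\operatorname{Re}s}\to1$. Each of them is therefore within a bounded distance of some $\sigma_k$. Hurwitz's theorem gives item 2.

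*Item 3.* The function $\widehat{\mathcal W\kappa}/F_0=F/F_0-1$ has poles only in $\Pi_\Lambda$. By Lemma 1, subtracting an element of $\mathcal V_\Lambda$ from $\kappa$ removes all its principal parts. The remaining function is entire, and it has exponential type by (F2).

This function is bounded on $\Pi_0$ and tends to $0$ along the positive axis. By (15), it is $O(|s|^2)$ along the negative axis. The Phragmén–Lindelöf theorem in the two left quadrants shows that it is a polynomial, and hence zero. ∎

### H. Proof of Theorem 2: lower bound

In this section and in Appendix J, we write
$$
\Omega=\Omega(\lambda),\qquad\ell=\ln(\Omega/R^2).
$$
The hypotheses give $R\ge c$, $\ell\to\infty$, $\ell=O(\lambda)$ and $\ell\sim\ln(q(\lambda)/R^2)$.

Suppose that the lower bound fails along a sequence $\lambda\to\infty$. By Lemma 4, there are then constants $a>\beta$ and $\eta>0$, and gains $\kappa\in\mathcal V_\Lambda$ with $|\kappa|\le R$ that satisfy (1), with the following property. Setting $L=\ell/(\pi a)$, the eigenvalues $\sigma_j$ of $\mathcal A$ in $\Pi_\Lambda$ number $O(L\Omega)$ and obey
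$$
|\operatorname{Im}\sigma_j|\le(1-\eta)L\Omega,\qquad-C\lambda\le\operatorname{Re}\sigma_j<0 .
$$
Constants may now depend on $a$ and $\eta$.

*Step 1: smallness at high frequencies.* By Lemma 1, the function $r=F/F_0-1=\widehat{\mathcal W\kappa}/F_0$ is rational, vanishes at infinity, and has its poles among the $\sigma_j$. By Lemma 4, $\int|r(i\omega)|^2d\omega\le CR^2$.

Let $B(s)=\prod_j(s-\sigma_j)/(s+\bar\sigma_j)$, counting multiplicities. Then $rB$ belongs to $H^2$ of the left half-plane and has the same boundary norm as $r$. For $s=-\lambda^2+i\omega$ with $|\omega|\ge L\Omega$,
$$
\ln|B(s)|^{-2}\le\sum_j\frac{4\lambda^2|\operatorname{Re}\sigma_j|}{|s-\sigma_j|^2}\le\frac{C\lambda^3}{L\Omega}\to0 .
$$
Define $G_\lambda(\zeta)=-r(-\lambda^2-\Omega\zeta)$. This function is bounded and analytic on $\operatorname{Re}\zeta\ge0$, and
$$
\int_{|\omega|>L}|G_\lambda(i\omega)|^2d\omega\le CR^2/\Omega=Ce^{-\ell}.\tag{16}
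$$

*Step 2: the constraint imposed by (1).* Let $\operatorname{Re}s\le-\lambda^2$ and $|s|\le\Omega^2$. By (15), we have $|F_0(s)|=(1+o(1))\,b|s|^{-2}e^{-\tau\operatorname{Re}s}$ uniformly. Combine this with (3) for $x_0=-\lambda$, and use $\Omega^2=be^{\tau\lambda}$. For $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le L$, we obtain
$$
|1-G_\lambda(\zeta)|\le(1+o(1))\Big|\zeta+\frac{\lambda^2}\Omega\Big|^2\,\big|1+\hat h(\lambda^2-2\lambda+\Omega\bar\zeta)\big|.\tag{17}
$$
Since $\|h\|_2^2\le CR^2=o(\Omega)$, the term containing $\hat h$ tends to $0$ locally uniformly in $\operatorname{Re}\zeta>0$. It also tends to $0$ in $L^2$ on the imaginary axis. By Montel's theorem, a subsequence of $G_\lambda$ converges to an analytic function $G$ with
$$
|1-G(\zeta)|\le|\zeta|^2\qquad(\operatorname{Re}\zeta>0).\tag{18}
$$

*Step 3: the limit contains a delay.* Fix $\zeta$ with $\operatorname{Re}\zeta>0$, and let $P_\zeta$ be the Poisson kernel. Then
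$$
\ln|G_\lambda(\zeta)|\le\int P_\zeta(\omega)\ln|G_\lambda(i\omega)|\,d\omega .
$$
By (17), the range $|\omega|\le L$ contributes at most $\ln(C|1+\zeta|^2)+o(1)$.

On $|\omega|>L$, use $\ln|G_\lambda|\le-\ell/2+e^\ell|G_\lambda|^2/2$ together with (16). This range contributes at most
$$
-\frac\ell2\int_{|\omega|>L}P_\zeta+C\sup_{|\omega|>L}P_\zeta
=-\frac\ell2\cdot\frac{2\operatorname{Re}\zeta}{\pi L}+o(1)=-a\operatorname{Re}\zeta+o(1).
$$
Hence $|G(\zeta)|\le C|1+\zeta|^2e^{-a\operatorname{Re}\zeta}$.

*Step 4: contradiction.* By (18), the multiplier $Y=(1-G)/\zeta^2$ is a contraction on $L^2(0,\infty)$. By Step 3, $e^{a\zeta}(Y-\zeta^{-2})$ is bounded on $\operatorname{Re}\zeta\ge1$. The Paley–Wiener theorem shows that the compression of $Y$ to $L^2(0,a)$ is $V_a^2$. By (8), $a\le\beta$, which is a contradiction. ∎

### I. A band-limited filter

The design reverses the preceding argument. It uses the following filter, built from a minimum-phase factor and Sarason's interpolant. We write $g^\pm=g\mathbf 1_{\pm t>0}$.

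**Lemma 5.** Let $0<\alpha<\pi\beta/2$. There is $\vartheta<1$ such that, for every large $L$, some real Schwartz function $g$ satisfies:

1) $\hat g(i\omega)=0$ for $|\omega|\ge L$, and each Schwartz seminorm of $g$ is bounded independently of $L$;

2) $\|g^-\|_1+\|g^-\|_2\le Ce^{-\alpha L}$;

3) $|1-\widehat{g^+}(\zeta)|\le\min\{C,\vartheta|\zeta|^2\}$ for $\operatorname{Re}\zeta\ge0$.

The constants may depend on $\alpha$.

*Proof. Step 1: an approximate delay.* Choose a smooth even function $v$ with values in $[0,\alpha]$, equal to $0$ for $|\omega|\le1-2\eta$ and to $\alpha$ for $|\omega|\ge1-\eta$. Take $\eta>0$ so small that
$$
a:=\frac1\pi\int\frac{v(\omega)}{\omega^2}\,d\omega\le\frac{2\alpha}{\pi(1-2\eta)}<\beta .
$$
For $\operatorname{Re}\zeta>0$, put
$$
\varphi(\zeta)=\frac1\pi\int\frac{\zeta\,v(\omega)}{\zeta^2+\omega^2}\,d\omega=\alpha+\frac1\pi\int\frac{v(\omega)-\alpha}{\zeta-i\omega}\,d\omega .
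$$
Since $v-\alpha\in C_c^\infty$, the function $\varphi$ is smooth up to the imaginary axis, with all derivatives bounded. Its real part is the Poisson integral of $v$. Also $\varphi(0)=0$ and $\varphi'(0)=a$.

Hence $\Phi(\zeta)=e^{-L\varphi(\zeta/L)}$ is bounded by $1$. On the imaginary axis it satisfies
$$
|\Phi(i\omega)-e^{-ia\omega}|\le C\omega^2/L,\qquad|\Phi^{(j)}(i\omega)|\le C_je^{-Lv(\omega/L)}\quad(j\ge0).\tag{19}
$$

*Step 2: interpolation.* Fix $a<a''<a'<\beta$. By (F3) and (8), there is a tempered distribution that equals $t_+$ on $(-\infty,a')$ and whose Fourier transform has supremum norm less than $1$. Taking its real part, we may assume that it is real.

Convolve it with a narrow smooth probability density. Then multiply by a wide real positive-definite function in $C_c^\infty$ that equals $1$ at $0$. Neither operation increases the supremum norm of the Fourier transform. The result $k_1\in C_c^\infty$ can be made arbitrarily close to $t_+$, uniformly on $(-\infty,a'']$.

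Let $\phi$ be a fixed smooth cutoff, equal to $1$ near $(-\infty,a]$ and to $0$ beyond $a''$. Put $k=\phi\,t_++(1-\phi)k_1$. Since $\|k-k_1\|_1$ can be made arbitrarily small, we can arrange that $\vartheta_0:=\sup_\omega|\hat k(i\omega)|<1$.

Now $k''$ is the Dirac mass at $0$ minus $g_1(\cdot-a)$, for some real $g_1\in C_c^\infty(0,\infty)$. In other words, $1-e^{-a\zeta}\hat g_1=\zeta^2\hat k$.

The product $\Phi\hat g_1$ is the transform of a real Schwartz function $g_0$ supported in $[0,\infty)$. By (19), its seminorms are bounded uniformly in $L$, and
$$
|1-\hat g_0(i\omega)|\le(\vartheta_0+C/L)\,\omega^2.\tag{20}
$$

*Step 3: removing the high frequencies.* Let $\chi$ be a smooth even cutoff, supported in $[-1,1]$ and equal to $1$ on $[\eta-1,1-\eta]$. Define $\rho$ by
$$
(i\omega)^2\hat\rho(i\omega)=\big(1-\chi(\omega/L)\big)\hat g_0(i\omega).
$$
By (19), every Schwartz seminorm of $\rho$ is $O(e^{-\alpha L})$.

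Fix real Schwartz functions $e_0,e_1$ whose Fourier transforms are supported in $[-1,1]$ and which satisfy $e_i^{(j)}(0)=\delta_{ij}$ for $i,j\in\{0,1\}$. Put
$$
\varrho=\rho-\rho(0)e_0-\rho'(0)e_1,\qquad g=g_0-\varrho''.
$$
Items 1 and 2 follow directly.

Because $\varrho(0)=\varrho'(0)=0$, we have $\widehat{g^+}=\hat g_0-\zeta^2\widehat{\varrho^+}$. Together with (20), this proves item 3 on the imaginary axis, with $\vartheta=(1+\vartheta_0)/2$. The function $(1-\widehat{g^+})/\zeta^2$ is bounded in the right half-plane, so the maximum principle completes the proof. ∎

### J. Proof of Theorem 2: construction of the gain

Fix $\epsilon>0$, on which constants may now depend. We write $O(\Omega^{-\infty})$ for a quantity that is $O(\Omega^{-j})$ for every $j$. Set
$$
\alpha=\frac{\pi\beta}{2(1+\epsilon)},\qquad L=\frac{(1+\epsilon)\ell}{2\alpha},\qquad\delta=\Omega^{-1/2},
$$
and define $\Lambda$ by $\Omega(\Lambda)=(1+\epsilon)L\Omega$. Then
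$$
q(\Lambda)\sim(1+\epsilon)^3\,\frac{q(\lambda)\,\ell}{\pi\beta},\qquad\sqrt\Omega\,e^{-\alpha L}=Re^{-\epsilon\ell/2}=o(R).\tag{21}
$$

*Step 1: a candidate.* With $g$ and $\chi$ from Lemma 5 and its proof, let
$$
\gamma(t)=\Omega\,g(-\Omega t)\,\chi(t/\delta).
$$
This function is supported in $[-\delta,\delta]$. Since $\Omega\delta=\Omega^{1/2}$, Lemma 5 gives
$$
\|\gamma^+\|_1\le Ce^{-\alpha L},\qquad\|\gamma^+\|_2=o(R),
$$
$$
|1-\widehat{\gamma^-}(s)|\le\min\{C,\vartheta|s|^2/\Omega^2\}+O(\Omega^{-\infty})\qquad(\operatorname{Re}s\le0).\tag{22}
$$
Split $h_0=h_1+h_2$, where $h_1=h_0\mathbf 1_{[0,\delta]}$. Define $\tilde h$ by
$$
\tilde F=1+\widehat{\tilde h}=(1+\hat h_1)\big(1+\widehat{\gamma^+}\big)+\hat h_2\big(1-\widehat{\gamma^-}\big).\tag{23}
$$
Thus
$$
\tilde h=(h_1+\gamma^++h_1*\gamma^+)+(h_2-\gamma^-*h_2).
$$
The first group is supported in $[0,2\delta]\subset[0,\tau_2]$, and its $L^2$ norm is $o(R)$. The second is supported in $[0,\tau]$. On $(\tau_2,\infty)$, its derivative is $h_3-\gamma^-*h_3$, where $h_3=h_0'\mathbf 1_{(\delta,\tau)}$.

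Both $\hat h_2(i\omega)$ and $\hat h_3(i\omega)$ are $O((1+|\omega|)^{-1})$. By (22) and Plancherel's theorem, $\|h_j-\gamma^-*h_j\|_2\le C\Omega^{-1/2}$ for $j=2,3$. Hence $\tilde h\in\mathcal X$, and
$$
|\tilde h|_{\mathcal X}=o(R),\qquad\|\tilde h'\|_{L^2(\tau_2,\tau)}\le C\Omega^{-1/2}.\tag{24}
$$

*Step 2: the stability margin.* On the line $\operatorname{Re}s=-\lambda$, both $\hat h_1$ and $\widehat{\gamma^+}$ tend to $0$ uniformly, since $\lambda\delta\to0$. By (15),
$$
|\hat h_2(s)|\le(1+o(1))\,\Omega^2/|s|^2+C/\lambda
$$
on this line. Together with (22), this gives $|\tilde F-1|\le\vartheta+o(1)$ there. By the maximum principle,
$$
|\tilde F-1|\le\vartheta+o(1)\quad\text{on }\Pi_\lambda.\tag{25}
$$

*Step 3: the fast modes.* Let $s_k\notin\Pi_\Lambda$ be an eigenvalue of $\mathcal A$. By Lemma 4, it is simple, $|\operatorname{Im}s_k|\ge(1+\epsilon/2)L\Omega$, and $|\operatorname{Re}s_k|\le C\ln|s_k|$.

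Since $1+\hat h_1+\hat h_2$ vanishes at $s_k$, (23) reduces to
$$
\tilde F(s_k)=\big(1+\hat h_1(s_k)\big)\,\hat\gamma(s_k).
$$
Fourier inversion of $g$ gives
$$
\hat\gamma(s)=\frac{\Omega\delta}{2\pi}\int_{-L}^L\hat g(i\omega)\,\hat\chi\big(\delta(s+i\Omega\omega)\big)\,d\omega,
\qquad|\hat\chi(\zeta)|\le C_je^{|\operatorname{Re}\zeta|}|\zeta|^{-j}.
$$
For $s=s_k$ and $|\omega|\le L$, we have $\delta|s_k+i\Omega\omega|\ge c|s_k|^{1/2}$. Also $e^{\delta|\operatorname{Re}s_k|}\le|s_k|$, which bounds $\hat h_1(s_k)$ as well. It follows that
$$
|\tilde F(s_k)|\le C_j|s_k|^{-j}\quad\text{for every }j,\tag{26}
$$
uniformly for large $\lambda$.

*Step 4: an exactly modal gain.* Let $v_k(x)=e^{x\mathsf Q(s_k)}[0\ \ 1]^\top$ be the eigenfunction of $\mathcal A$ with $\mathcal Cv_k=1$. By Lemma 1, $\widehat{\mathcal Wv_k}=F_0/(s-s_k)$. The Hermitian part of $\mathsf Q(s_k)$ is $O(\ln|s_k|)$, so $|v_k|\le|s_k|^C$. Define
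$$
h=\tilde h-\sum_{s_k\notin\Pi_\Lambda}\frac{\tilde F(s_k)}{F_0'(s_k)}\,\mathcal Wv_k,\qquad\kappa=\mathcal W^{-1}(h-h_0).
$$
By (26) and Lemma 4, the series converges absolutely in $\mathcal X$, with norm $O(\Omega^{-\infty})$. Its terms occur in conjugate pairs, so $\kappa$ is real. The function $F=1+\hat h$ vanishes at every $s_k\notin\Pi_\Lambda$. Hence $\kappa\in\mathcal V_\Lambda$ by Lemma 4.

On $\Pi_\lambda$, the transform of the series is at most $Ce^{\lambda\tau}O(\Omega^{-\infty})=o(1)$. Thus (24) and (25) also hold for $h$ and $F$. In particular, (1) holds and $|\kappa-\kappa_*|=o(R)$. Since $\liminf R>|\kappa_*|$, we have $|\kappa|\le R$ for large $\lambda$.

Finally, apply Lemma 2 with $\mu=\lambda$ and $K=2/(1-\vartheta)$. Since $\Omega^{-1/2}=o(1/\lambda)$, this gives the decay estimate in (7). As $\epsilon$ is arbitrary, (21) and Appendix H prove (6). ∎

## References

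[1] M. C. Belhadjoudja, M. Maghenem, E. Witrant, "Spectral boundary observer for counter-flow heat exchangers," arXiv:2604.26863, 2026.

[2] M. Dus, F. Ferrante, C. Prieur, "Spectral stabilization of linear transport equations with boundary and in-domain couplings," *C. R. Math.*, 360, 219–240, 2022.

[3] M. Lichtner, "Spectral mapping theorem for linear hyperbolic systems," *Proc. Amer. Math. Soc.*, 136, 2091–2101, 2008.

[4] A. Braun, J. Auriol, L. Brivadis, "A spectral exponential stability criterion for integral difference equations and delay differential equations in various state spaces," arXiv:2512.13195, 2025.

[5] B. Helffer, J. Sjöstrand, "From resolvent bounds to semigroup bounds," arXiv:1001.4171, 2010.

[6] R. Vazquez, M. Krstic, J.-M. Coron, "Backstepping boundary stabilization and state estimation of a 2×2 linear hyperbolic system," *Proc. 50th IEEE CDC-ECC*, 4937–4942, 2011.

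[7] L. Hu, G. Olive, "Null controllability and finite-time stabilization in minimal time of one-dimensional first-order 2×2 linear hyperbolic systems," arXiv:2010.15664, 2020.

[8] L. Gagnon, A. Hayat, S. Marx, S. Xiang, C. Zhang, "Quantitative Fredholm backstepping and rapid stabilization," arXiv:2605.17941, 2026.

[9] C. Quan, G. Wang, "Endpoint asymptotics of optimal stabilization prefactors," arXiv:2609.05863, 2026.

[10] M. Riesmeier, F. Woittennek, "Late lumping of transformation-based feedback laws for boundary control systems," arXiv:2211.01238, 2022.

[11] D. L. Russell, "Canonical forms and spectral determination for a class of hyperbolic distributed parameter control systems," *J. Math. Anal. Appl.*, 62, 186–225, 1978.

[12] L. Mayer, F. Woittennek, "On observer forms for hyperbolic PDEs with boundary dynamics," arXiv:2604.03009, 2026.

[13] R. Vazquez, M. Krstic, "Marcum Q-functions and explicit kernels for stabilization of 2×2 linear hyperbolic systems with constant coefficients," *Systems Control Lett.*, 68, 33–42, 2014.

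[14] D. Sarason, "Generalized interpolation in $H^\infty$," *Trans. Amer. Math. Soc.*, 127, 179–203, 1967.

[15] C. Foias, A. Tannenbaum, G. Zames, "Weighted sensitivity minimization for delay systems," *IEEE Trans. Automat. Control*, 31, 763–766, 1986.

[16] G. Mazanti, I. Boussaada, S.-I. Niculescu, "Multiplicity-induced-dominancy for delay-differential equations of retarded type," *J. Differential Equations*, 286, 84–118, 2021.

[17] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[18] M. Tucsnak, G. Weiss, *Observation and Control for Operator Semigroups*, Birkhäuser, 2009.
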